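\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Global Controllability of Leaky-ReLU Networks:\\ An Exact Graph Criterion for Almost All Real Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which sets of control nodes can steer a discrete-time Leaky-ReLU network between arbitrary states. For every fixed negative-side slope $\alpha\in(0,1)$, we prove that a node set does so for almost all real weights and biases if and only if it satisfies a matching condition and meets certain node sets, which we call traps. The criterion is stricter than Lin's criterion for linear networks and can be tested in polynomial time. When it fails, the network is uncontrollable on an open set of weights. Sufficiency follows from a duality that holds for every weight matrix: controllability for all surjective activation functions is equivalent to observability of the edge-reversed network for all injective ones. On a directed Erd\H{o}s--R\'enyi graph with $n$ nodes and mean degree tending to infinity, the smallest set that works for almost all weights has $(1/2+o(1))n$ nodes with high probability, even if the weights must be positive. For linear dynamics, $o(n)$ nodes suffice. On general graphs, the Leaky-ReLU minimum is NP-hard to compute. Finally, for dense Gaussian couplings in the weak-coupling limit, we find the exact probability that a fixed set of $m$ nodes controls the network. It has a threshold at $m=n/3$.
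\end{abstract}

\section{Introduction}
The actuators of a large network often have to be placed when its graph is known but its weights are not. For linear dynamics, Lin's theorem solves this problem \cite{lin,shields}. A given node set controls the network either for almost all weights or for none, and two graph conditions decide which. A smallest such set can be found in polynomial time \cite{pequito}, and well-connected random networks need only a small fraction of their nodes \cite{liu}. How much of this theory survives when the nodes are nonlinear and arbitrary state transfers are required?

In the linear setting, controllability for \emph{all} nonzero weights is characterized by zero forcing \cite{mayeda,monshizadeh,trefois}, and the conditions extend to time-varying discrete-time systems \cite{reissig}. Controllability for fixed off-diagonal weights and arbitrary diagonal entries is characterized by the zero extension rule of Mousavi, Haeri and Mesbahi \cite{mousavi}. Jia et al.\ \cite{jia} extended that result to directed graphs and introduced a rule in which one node set forces another through a perfect matching. The elimination steps below are relatives of these rules.

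In the nonlinear setting, Angulo, Aparicio and Moog \cite{angulo} showed that generic nonlinearities weaken the graph conditions for accessibility, which is a local property. For recurrent networks with sigmoidal activation, Albertini and Sontag \cite{albertini} characterized observability by invariant coordinate subspaces. Sontag and Sussmann \cite{sussmann} proved global controllability of such networks in continuous time when generic inputs act on every node. Camlibel, Heemels and Schumacher \cite{camlibel} gave a sign-constrained Hautus test for continuous-time conewise linear systems under an invertibility assumption. In general, controllability is computationally hard even for very simple piecewise-linear systems \cite{blondel}.

Our starting point is the work of Sun, Ching, Azuma and Akutsu \cite{sun} on Leaky-ReLU networks with positive weights; see \cite{sunrelu} for observability of ReLU networks. They determined the best and worst cases of the minimum number of observation nodes under degree constraints. They then transferred these bounds to control nodes by reversing the edges, appealing to a duality that they illustrated by examples. Two questions remain: which node sets control a \emph{given} graph, and in what sense does the duality hold?

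We obtain the following results.
\begin{itemize}
\item[(i)] For every weight matrix, controllability for all surjective activation functions is equivalent to observability of the reversed network for all injective ones. Both reduce to one linear-algebraic test (Theorem~\ref{thm:dual}). For Leaky-ReLU alone, duality fails on an open set of positive weights (Proposition~\ref{prop:nodual}).
\item[(ii)] We give a necessary and sufficient graph condition for a Leaky-ReLU network to be globally controllable for almost all real weights (Theorem~\ref{thm:main}). Among continuous, strictly increasing activation functions with finite positive slopes at $\pm\infty$, this condition applies when the two slopes differ, and Lin's condition applies when they agree (Theorem~\ref{thm:ext}).
\item[(iii)] On well-connected graphs, including Erd\H{o}s--R\'enyi graphs of large mean degree, a smallest set that works for almost all weights contains about half of the nodes (Theorem~\ref{thm:half}). On general graphs its size is NP-hard to approximate within some constant factor (Theorem~\ref{thm:hard}). Both results hold for real and for positive weights.
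\item[(iv)] For weight matrices $I+\varepsilon M$ with $M$ Gaussian and $\varepsilon\to0$, we compute the probability of controllability from a fixed node set (Corollary~\ref{cor:wendel}).
\end{itemize}
If only positive weights are allowed, the condition in (ii) is sufficient but not necessary. We do not obtain an exact graph criterion for that case.

\section{Problem Formulation}
Let $V=\{1,\ldots,n\}$. For $X,Y\subseteq V$, we write $x_X$ for a subvector and $A_{Y,X}$ for a submatrix. We identify $\R^X$ with the span of the unit vectors $e_i$, $i\in X$. Vector inequalities are entrywise, $\supp$ denotes the support, and $\|\cdot\|$ is the $\ell^1$ norm.

The network $(A,b,\phi)$ is the system
\begin{equation}\label{eq:net}
x_i(t+1)=\phi_i\Big(\sum_{j=1}^n a_{ij}x_j(t)+b_i\Big),\qquad i\in V,
\end{equation}
with activation functions $\phi_i:\R\to\R$. It is a \emph{Leaky-ReLU network} if every $\phi_i$ equals $\rho(s)=\max(s,\alpha s)$, where $\alpha\in(0,1)$ is fixed. It is \emph{linear} if every $\phi_i$ is the identity. Activation functions act on vectors coordinatewise. The \emph{reversed network} is $(A^\top,b,\phi)$.

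We use the definitions of \cite{sun}. If $S\subseteq V$ is the set of control nodes, then \eqref{eq:net} is replaced by $x_i(t+1)=u_i(t)$ for $i\in S$, with arbitrary real inputs. The network is \emph{controllable from $S$} if every initial state can be steered to every target state in finite time. Enlarging $S$ preserves this property. The uncontrolled network is \emph{observable from $S$} if the sequence $x_S(t)$, $t\ge0$, determines $x(0)$.

Let $G=(V,E)$ be a directed graph, possibly with self-loops. Let $\cA(G)\cong\R^E$ be the space of matrices with $a_{ij}=0$ whenever $(j,i)\notin E$. Let $\cA_+(G)$ be the subset in which every edge has positive weight. A matrix in $\cA(G)$ is \emph{regular} if each minor that does not vanish identically on $\cA(G)$ is nonzero. Regular matrices form an open set of full measure. The minor $\det A_{Y,X}$ is not identically zero exactly when the edges from $X$ to $Y$ contain a perfect matching.

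We write $\Gamma(X)$ for the set of out-neighbors of $X$, and $\partial U$ for the set of nodes outside $U$ that have an out-neighbor in $U$. A set $X$ \emph{can be matched into} $Y$ if its nodes can be given distinct out-neighbors in $Y$. We will use the following condition on $S$.
\begin{description}
\item[(M)] The nodes of $V\setminus S$ can be given distinct in-neighbors.
\end{description}
Lin's theorem \cite{lin,shields} states that the linear network is controllable from $S$ for almost all $A\in\cA(G)$ if and only if (M) holds and every node is reachable from $S$. We call these \emph{Lin's conditions}.

We address two questions.
\begin{itemize}
\item \textbf{Characterization of control sets.} For which $S$ is the Leaky-ReLU network controllable for almost all $(A,b)\in\cA(G)\times\R^n$?
\item \textbf{Minimum number of control nodes.} What is the least size $\gamma(G)$ of such a set? We define $\gamma_+(G)$ in the same way with $\cA_+(G)$ in place of $\cA(G)$, and $\gamma_{\rm lin}(G)$ with linear dynamics. In all three quantities, the set is chosen before the weights.
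\end{itemize}

\section{Exact Duality between Observability and Controllability}
For linear networks, the Hautus test looks for an eigenvector of $A^\top$ that vanishes on $S$. When the activation functions are arbitrary, the right test looks for a vector whose \emph{support} is preserved by $A^\top$.

\begin{theorem}\label{thm:dual}
Let $A\in\R^{n\times n}$, $S\subseteq V$ and $r=n-|S|$. The following are equivalent.
\begin{itemize}
\item[(a)] $(A,b,\phi)$ is controllable from $S$ for all $b$ and all surjective $\phi_1,\ldots,\phi_n$.
\item[(b)] $(A^\top,b,\phi)$ is observable from $S$ for all $b$ and all injective $\phi_1,\ldots,\phi_n$.
\item[(c)] No vector $\ell\ne0$ with $\ell_S=0$ satisfies $A^\top\ell=0$ or $\supp(A^\top\ell)=\supp(\ell)$.
\end{itemize}
In that case $r+1$ steps suffice in (a), and the observations at times $0,\ldots,r$ suffice in (b).
\end{theorem}
(Proof) Suppose that $\ell$ violates (c). Then $\Lambda A^\top\ell=\lambda\ell$ for some invertible diagonal matrix $\Lambda$ and some $\lambda\in\{0,1\}$. Take $\phi(y)=\Lambda y$ and $b=0$. In the controlled network, $h(t)=\ell^\top\Lambda^{-1}x(t)$ satisfies $h(t+1)=\lambda h(t)$ for all inputs, so (a) fails. In the reversed network, the trajectories starting at $\ell$ and at $0$ both vanish on $S$, so (b) fails.

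Now assume (c). Its first part says that
\begin{equation}\label{eq:rank}
\R^S+A\R^n=\R^n.
\end{equation}
For $Z\supseteq S$, put $L_Z=\R^Z+A\R^Z$, so that $L_Z^\perp=\{\ell:\ell_Z=0,\ (A^\top\ell)_Z=0\}$. If $Z\ne V$, then some $v\notin Z$ satisfies
\[
e_v\in L_Z\quad\text{(type 1)}\qquad\text{or}\qquad Ae_v\in L_Z\quad\text{(type 2)}.
\]
Otherwise none of the functionals $\ell\mapsto\ell_v$ and $\ell\mapsto(A^\top\ell)_v$, $v\notin Z$, vanishes identically on $L_Z^\perp$. A real vector space is not a finite union of proper subspaces. Hence some $\ell\in L_Z^\perp$ would have $\supp(\ell)=\supp(A^\top\ell)=V\setminus Z$, contrary to (c). We thus obtain a chain $S=Z_0\subset\cdots\subset Z_r=V$ in which each step adds one node of type 1 or 2.

\emph{Proof of (b).} Let $\delta(t)$ be the difference of two trajectories of the reversed network, with $\delta_S(t)=0$ for $0\le t\le r$. By injectivity, $\supp\delta(t+1)=\supp(A^\top\delta(t))$. If $\delta(t)$ and $\delta(t+1)$ vanish on $Z$, then $\delta(t)\in L_Z^\perp$. This gives $\delta_v(t)=0$ for a node of type 1 and $\delta_v(t+1)=0$ for a node of type 2. By induction on $k$, $\delta$ vanishes on $Z_k$ at $r-k+1$ consecutive times in $[0,r]$. So $\delta(t)=0$ for some $t\le r$. If $t>0$, then $A^\top\delta(t-1)=0$ and $\delta_S(t-1)=0$, so $\delta(t-1)=0$ by (c). Hence $\delta(0)=0$.

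\emph{Proof of (a).} We work with preactivations. Put $F(y)=A\phi(y)+b$. A \emph{$Z$-path of length $T$} is a sequence of $T+1$ points $y(t)\in\R^n$ whose \emph{residuals} $y(t+1)-F(y(t))$ all lie in $L_Z$. It \emph{joins $p$ to $q$} if its first and last points agree outside $Z$ with $p$ and $q$, respectively. Changing coordinates in $Z$ preserves both properties.

We claim that any $p,q\in\R^n$ are joined by a $Z_k$-path of length $r-k$. This is trivial for $k=r$. Let $Z=Z_k$ and $Z'=Z_{k+1}=Z\cup\{v\}$, and assume the claim for $Z'$, with length $T=r-k-1$.

Suppose that $v$ has type 1, so that $L_{Z'}=L_Z+\R Ae_v$. Take a $Z'$-path $y(1),\ldots,y(T+1)$ joining $F(p)$ to $q$, with $y_v(T+1)=q_v$, and put $y(0)=p$. The residual at time $0$ lies in $\R^{Z'}\subseteq L_Z$. For $1\le t\le T$, the residual at time $t$ lies in $c_tAe_v+L_Z$ for some $c_t\in\R$. Since $\phi_v$ is surjective, we can change $y_v(t)$ so that $\phi_v(y_v(t))$ increases by $c_t$. This moves the residual at time $t$ into $L_Z$. It alters the preceding residual only by a multiple of $e_v\in L_Z$. The result is a $Z$-path joining $p$ to $q$.

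Suppose that $v$ has type 2, so that $L_{Z'}=L_Z+\R e_v$. By \eqref{eq:rank} and surjectivity, there is $q'$ with $q-F(q')\in\R^S$. Take a $Z'$-path $y(0),\ldots,y(T)$ joining $p$ to $q'$, with $y_v(0)=p_v$, and put $y(T+1)=q$. The residual at time $T$ lies in $\R^S+A\R^{Z'}\subseteq L_Z$. For $0\le t<T$, the residual at time $t$ lies in $c_te_v+L_Z$ for some $c_t$. Subtracting $c_t$ from $y_v(t+1)$ moves it into $L_Z$. This alters the next residual only by a multiple of $Ae_v\in L_Z$. The claim follows.

Finally, let $x(0)$ and $x^*$ be given, and choose $q$ with $\phi(q)=x^*$. Take an $S$-path $y(1),\ldots,y(r+1)$ joining $Ax(0)+b$ to $q$. For $1\le t\le r$, write its residual as $s(t)+As'(t)$ with $s(t),s'(t)\in\R^S$, and put $x(t)=\phi(y(t))+s'(t)$. Put $x(r+1)=x^*$. Then \eqref{eq:net} holds for all $i\notin S$ and $0\le t\le r$, so this is a controlled trajectory. \qed

\begin{remark}
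The proofs of (a) and (b) use only \eqref{eq:rank} and the chain, which can be built greedily. Thus (c) is decidable in polynomial time for rational $A$. The type 1 step is the zero extension rule of \cite{mousavi,jia}. The selection of observation nodes in \cite{sun} uses only injectivity, so Theorem~\ref{thm:dual} also justifies the transfer to control nodes made there.
\end{remark}

\section{Exact Graph Criterion for Controllability}
A three-node example shows the obstruction that is absent from linear networks. Let node 1 be the control node, and let
\begin{equation}\label{eq:ex}
x_2(t+1)=\rho(ax_2(t)+x_1(t)),\qquad x_3(t+1)=\rho(cx_3(t)-x_1(t)).
\end{equation}
The linear version is controllable whenever $a\ne c$. However, put $y_i=\rho^{-1}(x_i)$. If $1<a,c<1/\alpha$, then
\[
y_2(t+1)+y_3(t+1)=a\rho(y_2(t))+c\rho(y_3(t))\ge y_2(t)+y_3(t).
\]
The input cancels, and the sum can never be decreased. The next definition describes the node sets on which this can happen robustly.

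A nonempty set $U\subseteq V$ is a \emph{trap} if
\begin{description}
\item[(T1)] every node of $U$ has an out-neighbor in $U$, and
\item[(T2)] $|\Gamma(X)\cap U|>|X|$ for every nonempty $X\subseteq\partial U$.
\end{description}
In \eqref{eq:ex}, the set $\{2,3\}$ is a trap.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, a directed graph $G$ and $S\subseteq V$. The following are equivalent.
\begin{itemize}
\item[(a)] The Leaky-ReLU network is controllable from $S$ for almost all $(A,b)\in\cA(G)\times\R^n$.
\item[(b)] Condition (M) holds and $S$ meets every trap.
\item[(c)] For every regular $A\in\cA(G)$, every $b$ and all surjective $\phi_1,\ldots,\phi_n$, the network $(A,b,\phi)$ is controllable from $S$ in $n-|S|+1$ steps.
\end{itemize}
If (b) fails, there is a nonempty open cone of matrices in $\cA(G)$ for which the Leaky-ReLU network is uncontrollable from $S$ for every $b$. Condition (b) can be tested in polynomial time.
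\end{theorem}

We need two lemmas. Call a nonempty set $X\subseteq\partial U$ \emph{deficient} if $|\Gamma(X)\cap U|\le|X|$.

\begin{lemma}\label{lem:hall}
Let $U\ne\emptyset$.
\begin{itemize}
\item[(i)] If $X$ is an inclusion-minimal deficient set, there is a perfect matching from $X$ to $\Gamma(X)\cap U$.
\item[(ii)] A set $J\subseteq\partial U$ has no deficient subset if and only if it can be matched into $U\setminus\{i\}$ for every $i\in U$.
\end{itemize}
\end{lemma}
(Proof) (i) We have $|\Gamma(X)\cap U|\ge|X|$. For $|X|=1$ this holds because $X\subseteq\partial U$. Otherwise it holds because $X$ with one node removed is not deficient. Hence $|\Gamma(X)\cap U|=|X|$, and Hall's theorem applies.

(ii) If no subset of $J$ is deficient, Hall's condition survives the removal of any node of $U$. Conversely, let $X\subseteq J$ be nonempty and take $i\in\Gamma(X)\cap U$. A matching into $U\setminus\{i\}$ shows that $|\Gamma(X)\cap U|>|X|$. \qed

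\medskip
The second lemma constructs a region that no input can leave. It allows a set $N$ of nodes to enter with a negative sign, which will be needed for positive weights.

\begin{lemma}\label{lem:barrier}
Let $P\ne\emptyset$ and $N$ be disjoint node sets, $U=P\cup N$ and $Q=N\cup\partial U$. Let $\ell^0\in\R^U$ equal $1$ on $P$ and $-1$ on $N$. Suppose that $A^0\in\cA(G)$ satisfies
\begin{equation}\label{eq:cert}
(A^0_{U,P})^\top\ell^0=\mathbf 1,\qquad (A^0_{U,Q})^\top\ell^0=0,\qquad \operatorname{rank}A^0_{U,Q}=|Q|.
\end{equation}
Then there is a nonempty open cone $\Omega\subseteq\cA(G)$ such that, for all $A\in\Omega$ and all $b$, the Leaky-ReLU network is not controllable from any set disjoint from $U$. If $A^0\ge0$, then $\Omega$ meets $\cA_+(G)$.
\end{lemma}
(Proof) Put $\beta=(1-\alpha)/(1+\alpha)$ and $\kappa=2/(1+\alpha)$, so that $\kappa\rho(s)=s+\beta|s|$. There are an open neighborhood $O$ of $A^0$ in $\cA(G)$ and constants $\sigma,K>0$ such that
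\[
\|\tilde A_{U,Q}\,\xi\|\ge\sigma\|\xi\|,\qquad \kappa\|\tilde A_{U,P}\,\xi'\|\le K\|\xi'\|
\]
for all $\tilde A\in O$, $\xi\in\R^Q$ and $\xi'\in\R^P$. Let $\ell$ be the orthogonal projection of $\ell^0$ onto $\ker(\tilde A_{U,Q})^\top$, and let $w=(\tilde A_{U,P})^\top\ell$. Both depend continuously on $\tilde A$, because the rank is constant. Shrink $O$ so that all entries of $\ell-\ell^0$ and $w-\mathbf 1$ are at most $\beta/6$ in absolute value.

Put $\eta=\beta/(2K+4)<1/4$, and choose $H>0$ with $\eta(\sigma\alpha H-2)\ge2$. Let $\Delta$ be the diagonal matrix with entries $\kappa$ on $P$, $H$ on $N$ and $1$ elsewhere. Fix $\tilde A\in O$ and define
\[
g(y)=\ell^\top y+2\eta\|y\|,\qquad y\in\R^U.
\]
For any $x\in\R^n$, put
\[
y=\rho^{-1}(x_U),\qquad z=(\tilde A\Delta x)_U=\kappa\tilde A_{U,P}\,x_P+\tilde A_{U,Q}(\Delta x)_Q.
\]
Then $\ell^\top z=\sum_{j\in P}w_j(y_j+\beta|y_j|)$, and $\alpha|y_j|\le|x_j|\le|y_j|$ for $j\in U$. Therefore
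\[
\ell^\top z-\ell^\top y\ge\frac\beta2\|y_P\|-2\|y_N\|,\qquad
\|z\|\ge\sigma\alpha H\|y_N\|-K\|y_P\|.
\]
Add $\eta$ times the second inequality to the first. By the choice of $\eta$ and $H$, the right-hand side of the sum is at least $2\eta\|y\|$. That is,
\begin{equation}\label{eq:barrier}
g(z)\ge g(y)+\eta\|z\|.
\end{equation}

Let $\Omega=\{\mu\tilde A\Delta:\mu>0,\ \tilde A\in O\}$. This is an open cone, and it meets $\cA_+(G)$ if $A^0\ge0$. Since $O$ is open, each $A\in\Omega$ has such a representation with $\mu\ne1$. If $U$ contains no control node, every controlled trajectory satisfies $y(t+1)=\mu z(t)+b_U$. The function $g$ is positively homogeneous and $2$-Lipschitz, so \eqref{eq:barrier} gives
\[
g(y(t+1))\ge\mu g(y(t))-2\|b\|.
\]
Thus no input can make $y(t)$ leave the set $\{g\ge2\|b\|/(\mu-1)\}$. This set and its complement are both nonempty, because $g(e_j)>0>g(-e_j)$ for $j\in P$. \qed

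\medskip
The following procedure tests condition (b) of Theorem~\ref{thm:main}.
\begin{tabbing}
\qquad\=\quad\=\quad\=\quad\=\kill
\>Procedure $TestControlNodes(G,S)$\\
\>\>{\bf if} (M) fails {\bf then return} ``no'';\\
\>\>$U\leftarrow V\setminus S$;\\
\>\>{\bf while} $U\ne\emptyset$ {\bf do}\\
\>\>\>{\bf if} some $v\in U$ has no out-neighbor in $U$ {\bf then} $U\leftarrow U\setminus\{v\}$\qquad(\#1)\\
\>\>\>{\bf else if} there is a minimal deficient set $X$ {\bf then} $U\leftarrow U\setminus\Gamma(X)$\qquad(\#2)\\
\>\>\>{\bf else return} ``no'';\\
\>\>{\bf return} ``yes''.
\end{tabbing}

\noindent(Proof of Theorem~\ref{thm:main}) \emph{(b) implies (c).} Let $A$ be regular. We verify Theorem~\ref{thm:dual}(c). By (M), the rows of $A$ indexed by $V\setminus S$ are linearly independent, which excludes $A^\top\ell=0$. Suppose that $\supp(\ell)=\supp(A^\top\ell)=U$, where $\emptyset\ne U\subseteq V\setminus S$. Then (T1) holds, since $(A^\top\ell)_j\ne0$ for $j\in U$. As $U$ is not a trap, there is a minimal deficient set $X$. Put $Y=\Gamma(X)\cap U$. By Lemma~\ref{lem:hall}(i), $A_{Y,X}$ is nonsingular. But $0=(A^\top\ell)_X=(A_{Y,X})^\top\ell_Y$, so $\ell_Y=0$, a contradiction.

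\emph{(c) implies (a).} Almost all matrices are regular, and $\rho$ is surjective.

\emph{Failure of (b).} If (M) fails, the rows indexed by $V\setminus S$ are dependent for every $A\in\cA(G)$. Take $\ell\ne0$ with $\ell_S=0$ and $A^\top\ell=0$. Then $\ell^\top\rho^{-1}(x(t))=\ell^\top b$ for all $t\ge1$, so the network is uncontrollable.

Now let $U$ be a trap disjoint from $S$, and let $\hat A$ be regular. By Lemma~\ref{lem:hall}(ii), $\hat A_{U,\partial U}$ has full column rank even after any one row is deleted. Thus each row is a combination of the others, and there is a left null vector $\lambda\in\R^U$ with no zero entry. Define $A^0_{U,\partial U}=\operatorname{diag}(\lambda)\hat A_{U,\partial U}$. For each $j\in U$, use (T1) to give weight $1$ to one edge from $j$ into $U$. Let all other entries of $A^0$ be zero. Then \eqref{eq:cert} holds with $P=U$ and $N=\emptyset$. Lemma~\ref{lem:barrier} gives the open cone, and (a) fails.

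\emph{The procedure.} If the loop returns ``no'', the current $U$ is a trap disjoint from $S$. Conversely, we show that no node of a trap $U^*\subseteq U$ is ever removed. For (\#1) this follows from (T1). For (\#2), suppose that $Y^*=\Gamma(X)\cap U^*$ is nonempty. Let $X^*\subseteq X$ be the set of partners of $Y^*$ in the matching of Lemma~\ref{lem:hall}(i). Then $X^*\subseteq\partial U^*$ and $\Gamma(X^*)\cap U^*=Y^*$, contrary to (T2). So the procedure is correct.

By Lemma~\ref{lem:hall}(ii), bipartite matching decides whether a set has a deficient subset. A minimal deficient set is found by deleting nodes from $\partial U$ as long as a deficient subset remains. The loop runs at most $n$ times, so the total time is polynomial. \qed

\begin{remark}\label{rem:complete}
In the complete graph with self-loops, the traps are the sets of more than $n/2$ nodes. Thus $\gamma=\lceil n/2\rceil$, whereas $\gamma_{\rm lin}=1$. A set that works for all nonzero weights needs $n-1$ nodes, since the all-ones matrix has rank one. The criterion therefore lies strictly between structural and strong structural controllability. Since the uncontrollable weights contain a cone, they include arbitrarily small weights, so the obstruction is not caused by instability.
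\end{remark}

We next turn to positive weights. Here a trap need not be an obstruction. Change $-x_1$ to $x_1$ in \eqref{eq:ex}, and let $a\ne c$ be positive. The input sets $s=y_3$ freely without affecting the current value of $d=y_2-y_3$. The next value of $d$ is $a\rho(s+d)-c\rho(s)$, which is a surjective function of $s$. Hence this network is controllable. The argument also allows biases and, after rescaling the states, any positive input weights.

A more restrictive structure does give an obstruction. With $U$ and $Q$ as in Lemma~\ref{lem:barrier}, we call $(P,N)$ a \emph{positive trap} if
\begin{description}
\item[(P1)] every node of $P$ has an out-neighbor in $P$,
\item[(P2)] every node of $Q$ has an out-neighbor in $N$, and
\item[(P3)] $Q$ can be matched into $P$.
\end{description}

\begin{lemma}\label{lem:pos}
If $(P,N)$ is a positive trap, there is a nonempty open cone in $\cA_+(G)$ on which, for every $b$, the Leaky-ReLU network is not controllable from any set disjoint from $P\cup N$.
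\end{lemma}
(Proof) Choose one edge for each node in (P1), one for each node in (P2), and the matching in (P3). Give these edges weight $1$ and all others weight $0$. Each column of $A^0_{U,Q}$ has a single $1$ in $N$ and a single $1$ in $P$, and the latter lie in distinct rows. So \eqref{eq:cert} holds, and Lemma~\ref{lem:barrier} applies. \qed

\medskip
As a first consequence, Theorem~\ref{thm:dual} cannot be restricted to the single activation function $\rho$.

\begin{proposition}\label{prop:nodual}
For every $k\ge1$, there are a graph with $3k+1$ nodes and a nonempty open set of positive weight matrices $A$ with the following property. For every $b$, the network $(A,b,\rho)$ needs at least $k+1$ control nodes, while $(A^\top,b,\rho)$ is observable from a single node.
\end{proposition}
(Proof) Take a hub $h$ and, for $1\le i\le k$, three nodes $p_i,v_i,q_i$ with self-loops. Add the edges $(h,p_i)$, $(h,v_i)$ and $(v_i,q_i)$. Then $(\{p_i,q_i\},\{v_i\})$ is a positive trap of the subgraph on $\{h,p_i,v_i,q_i\}$. Choose the weights of each such subgraph in the cone of Lemma~\ref{lem:pos}. Require also that all self-loop weights $a_{jj}$ be less than $1$, and that the $6k$ numbers $a_{jj},\alpha a_{jj}$ be distinct. This defines a nonempty open set. A control set must meet each triple. It must also contain $h$, which has no incoming edge.

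In the reversed network, $x_{p_i}$ and $x_{q_i}$ are iterates of increasing scalar maps, so they are monotone in $t$. The sequence $x_{v_i}$ is eventually monotone. Indeed, if $x_{q_i}$ is nondecreasing and $x_{v_i}(t+1)\ge x_{v_i}(t)$ holds once, it holds from then on, and the other case is symmetric. So each of these coordinates eventually stays in one linear piece of $\rho$. Since $a_{jj}<1$, each also converges to a limit that does not depend on the initial state.

Let $\delta$ be the difference of two trajectories. For large $t$, $\delta_{p_i}(t)$ is a linear combination of $a_{jj}^t$ and $(\alpha a_{jj})^t$ with $j=p_i$. Likewise, $\delta_{v_i}(t)$ is a combination of these exponentials with $j\in\{v_i,q_i\}$. If $\delta_h\equiv0$, then
\[
\sum_i\big(a_{p_ih}\delta_{p_i}(t)+a_{v_ih}\delta_{v_i}(t)\big)=0\qquad\text{for all }t.
\]
Distinct exponentials are linearly independent, so $\delta_{p_i}$ and $\delta_{v_i}$ vanish for large $t$. By the update equation of $v_i$, so does $\delta_{q_i}$. The update map of the $3k$ non-hub nodes is injective, because its matrix is triangular with nonzero diagonal. Hence $\delta(0)=0$. \qed

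\section{Bounds for the Minimum Number of Control Nodes}
Call $G$ \emph{$k$-joined} if, for any two disjoint sets $X$ and $Y$ of $k$ nodes each, there is an edge from $X$ to $Y$. On such graphs the value $n/2$ of Remark~\ref{rem:complete} persists up to an error of order $k$, even for positive weights.

\begin{theorem}\label{thm:half}
For every $\alpha\in(0,1)$ and every $k$-joined graph $G$ with $n$ nodes,
\[
\frac n2-18k<\gamma_+(G)\le\gamma(G)<\frac n2+k,\qquad\text{whereas}\qquad\gamma_{\rm lin}(G)<2k.
\]
\end{theorem}
(Proof) \emph{Linear networks.} We use the depth-first search argument of \cite{beneliezer}. During the search, the stack is a directed path, and no edge leads from a finished node to an unvisited node. At some moment the finished and unvisited sets have equal size, which must be less than $k$. Their union, together with the first node of the path, satisfies Lin's conditions.

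\emph{Upper bound.} Take a maximal family of node-disjoint edges that are not self-loops. Fewer than $2k$ nodes are uncovered, so there are more than $n/2-k$ such edges. Let $S$ consist of all nodes except their heads. Then (M) holds. Every nonempty $U\subseteq V\setminus S$ has $|\partial U|\ge|U|$, so it is not a trap. Theorem~\ref{thm:main} gives $\gamma(G)<n/2+k$. The inequality $\gamma_+\le\gamma$ is immediate.

\emph{Lower bound.} Let $|S|\le n/2-18k$ and $W=V\setminus S$. By Lemma~\ref{lem:pos}, it suffices to find a positive trap inside $W$. Split $W$ into $P_0$ and $N_0$ with $|N_0|=11k$. Then $|P_0|\ge n/2+7k\ge25k$. We first collect the few nodes that prevent $(P_0,N_0)$ from being a positive trap, and then modify the two sets to accommodate them.

For $X\subseteq V$, put $\Gamma[X]=(X\cup\Gamma(X))\cap W$. Given $D\subseteq V$, form the bipartite graph that joins three copies of each $j\in D$ to all nodes of $\Gamma[\{j\}]$. We maintain a maximum matching in this graph, and denote by $R\subseteq W$ the set of matched nodes. Thus $|R|\le3|D|$. When $D$ grows, we update the matching along augmenting paths, so $R$ only grows.

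Start with $D_P=D_N=\emptyset$, and let $D=D_P\cup D_N$ throughout. Apply the following steps one at a time for as long as possible, updating $R$ after each.
\begin{enumerate}
\item If $X\subseteq V\setminus D$, $1\le|X|\le k$ and $|\Gamma(X)\cap(P_0\setminus R)|<|X|$, add $X$ to $D_P$.
\item If $j\notin D$ has no out-neighbor in $N_0\setminus R$, add $j$ to $D_N$.
\end{enumerate}
At all times,
\[
|\Gamma(D_P)\cap(P_0\setminus R)|\le|D_P|,\qquad \Gamma(D_N)\cap(N_0\setminus R)=\emptyset.
\]
Suppose that $|D_P|$ or $|D_N|$ reaches $k$, and consider the first such moment. Then $|D_P|<2k$, $|D_N|\le k$ and $|R|<9k$. If $|D_N|=k$, then $N_0\setminus(R\cup D_N)$ has at least $k$ nodes and receives no edge from $D_N$. If $|D_P|\ge k$, then $P_0\setminus(R\cup D_P\cup\Gamma(D_P))$ has at least $k$ nodes and receives no edge from $D_P$. Both are impossible in a $k$-joined graph. So the process ends with $|D|<2k$ and $|R|<6k$.

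Let $D_1$ consist of the nodes of $D$ that have a copy reachable from an unmatched copy by an alternating path, possibly of length zero. Put $D_2=D\setminus D_1$. The copies of a node have the same neighbors, so every node of $\Gamma[D_1]$ is reachable in this way. Since the matching is maximum, each such node is matched. Its partner is then reachable, and is therefore a copy of a node of $D_1$. Consequently $\Gamma[D_1]\subseteq R$, and the three copies of each $j\in D_2$ are matched to nodes outside $\Gamma[D_1]$. At least two of these nodes differ from $j$, so they are out-neighbors of $j$. Call them $p_j$ and $v_j$, and define
\[
P=(P_0\setminus R)\cup\{p_j:j\in D_2\},\qquad N=(N_0\setminus R)\cup\{v_j:j\in D_2\}.
\]

These sets are disjoint, and $U=P\cup N\subseteq W$ avoids $\Gamma[D_1]$. Hence no node of $D_1$ lies in $U\cup\partial U$. Every node outside $D_1$ has out-neighbors in both $P$ and $N$. For nodes of $D_2$ this holds by construction, and for nodes outside $D$ it holds because the process has ended. This proves (P1) and (P2).

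For (P3), match each $j\in Q\cap D_2$ to $p_j$. It remains to match $Q\setminus D$ into $P'=P_0\setminus R$, where $|P'|>n/2+k$. Let $X\subseteq Q\setminus D$. If $|X|\le k$, Hall's condition holds because the process has ended. If $|X|>k$, then fewer than $k$ nodes of $P'$ lie outside $\Gamma(X)$, since $X$ and $P'$ are disjoint. Thus
\[
|\Gamma(X)\cap P'|>n/2>n-|P'|\ge|X|.
\]
Hall's theorem completes the proof. \qed

\begin{corollary}
Let $3\le d\le n$. Let $G$ contain each edge between distinct nodes independently with probability $d/n$, together with any set of self-loops. With probability at least $1-n^{-3}$, both $\gamma(G)$ and $\gamma_+(G)$ equal $n/2+O(n\ln d/d)$, and $\gamma_{\rm lin}(G)=O(n\ln d/d)$. The implied constants are absolute.
\end{corollary}
(Proof) Put $k=\lceil3n\ln d/d\rceil$, so that $k\ge3\ln n$ and $en/k\le d$. The probability that $G$ is not $k$-joined is at most $(en/k)^{2k}e^{-dk^2/n}\le d^{2k}d^{-3k}\le n^{-3}$. \qed

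\medskip
Although a given set can be tested efficiently, finding a smallest one is hard. This too differs from the linear case \cite{pequito}.

\begin{theorem}\label{thm:hard}
There is a constant $c>1$ such that approximating $\gamma(G)$, or $\gamma_+(G)$, within a factor $c$ is NP-hard. This holds even for graphs with outdegree at most $7$, indegree at most $3$, and no cycles other than self-loops.
\end{theorem}
(Proof) The minimum size $\tau$ of a vertex cover of a cubic graph is NP-hard to approximate within some constant factor \cite{alimonti}. Take a cubic graph with $m$ vertices, so that $\tau\ge m/2$. For each vertex $v$, create a node $s_v$ and a directed path $C_v$ of ten nodes, each with a self-loop. Add an edge from $s_v$ to the first node of $C_v$. Divide the other nine nodes into three consecutive triples, one for each neighbor $w$ of $v$. Add edges from $s_w$ to the first two nodes of its triple. We show that $\gamma_+=\gamma=m+\tau$. Since $m+\tau\le3\tau$, this proves the theorem.

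Every control set contains all nodes $s_v$, which have no incoming edges. For an edge $vw$ of the cubic graph, let $N$ consist of the middle nodes of the six triples in $U=C_v\cup C_w$, and let $P=U\setminus N$. Each node of $\partial U$, including $s_v$ and $s_w$, has a triple of its own in $U$. Match it to the first node of that triple, and match each middle node to its successor. This gives (P3). Conditions (P1) and (P2) follow from the self-loops and the edges into the middle nodes. By Lemma~\ref{lem:pos}, a set that works for almost all positive weights meets $C_v\cup C_w$. Hence $\gamma_+\ge m+\tau$.

Conversely, fix a minimum vertex cover. Let $S$ consist of all $s_v$ and the first node of $C_v$ for each $v$ in the cover. The self-loops give (M). Suppose that $U\subseteq V\setminus S$ is a trap. If $U$ meets $C_v$, it contains the first node of $C_v$, since otherwise the predecessor of its earliest node on $C_v$ violates (T2). Thus $U$ meets only paths of vertices outside the cover. For such a vertex $v$, all neighbors lie in the cover. If $U$ meets $C_v$, then $s_v$ therefore has exactly one out-neighbor in $U$, contrary to (T2). Theorem~\ref{thm:main} gives $\gamma\le m+\tau$. \qed

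\section{Controllability of Weakly Coupled Networks}
So far, a set has been rejected as soon as it fails on some open set of weights. We now show that failure can be typical. We consider identical nodes with weak coupling, that is, $A=I+\varepsilon M$.

\begin{theorem}\label{thm:weak}
Let $M\in\R^{n\times n}$, $\emptyset\ne S\subsetneq V$, $U=V\setminus S$ and $B=M_{U,S}$. For all sufficiently small $\varepsilon>0$ and all $b$, the network $(I+\varepsilon M,b,\rho)$ is
\begin{itemize}
\item[(i)] uncontrollable from $S$, if $B^\top\ell=0$ for some $\ell>0$;
\item[(ii)] controllable from $S$, if $Bv>0$ for some $v$ and the pair $(M_{U,U},B)$ satisfies Kalman's rank condition.
\end{itemize}
\end{theorem}
(Proof) Put $A=I+\varepsilon M$, $F=A_{U,U}$, $y=\rho^{-1}(x_U)$ and $u=\varepsilon x_S$. Then
\begin{equation}\label{eq:weak}
y(t+1)=F\rho(y(t))+Bu(t)+b_U.
\end{equation}

(i) Let $\lambda=(1+\alpha)/2$. For small $\varepsilon$,
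\begin{equation}\label{eq:open}
(A_{U,S})^\top\ell=0,\qquad \alpha F^\top\ell<\lambda\ell<F^\top\ell.
\end{equation}
Hence $(F^\top\ell)_j\,\rho(s)\ge\lambda\ell_js$ for all $j$ and $s$, and $\ell^\top y(t+1)\ge\lambda\ell^\top y(t)+\ell^\top b_U$. No input can leave the half-space $\ell^\top y\ge\ell^\top b_U/(1-\lambda)$.

(ii) In the spirit of Coron's return method \cite{coron}, we construct a loop at the origin along which all coordinates have a common sign. Let $r=|U|$ and $\det(sI-F)=\sum_{j=0}^rf_js^{r-j}$. Define $z(0)=0$ and $z(t+1)=Fz(t)+f_tBv$ for $0\le t\le r$. By the Cayley--Hamilton theorem, $z(r+1)=0$. As $\varepsilon\to0$,
\[
z(t)\to\sum_{j=0}^{t-1}(-1)^j\binom rj Bv=(-1)^{t-1}\binom{r-1}{t-1}Bv,\qquad1\le t\le r.
\]
So for small $\varepsilon$ we have $(-1)^{t-1}z(t)>0$ for $1\le t\le r$.

After one initial step the values of $x_S$ are free, so we may assume that $u(0),u(1),\ldots$ are all free. Put $d_t=1$ for odd $t$ and $d_t=\alpha$ for even $t$. Consider the auxiliary system that follows \eqref{eq:weak} at $t=0$ and then
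\[
y(t+1)=d_tFy(t)+Bu(t)+b_U,\qquad1\le t\le r.
\]
The pair $(F,B)$ satisfies Kalman's condition, and the $d_t$ are nonzero scalars. So this system has a trajectory from any given $y(0)$ to any given $y(r+1)$.

Put $\pi_t=d_1\cdots d_t$ and $\pi_0=1$. For $L>0$, add $L\pi_tf_tv$ to $u(t)$ for $0\le t\le r$. This adds $L\pi_{t-1}z(t)$ to $y(t)$ for $1\le t\le r+1$, so both endpoints are unchanged. For large $L$, we get $(-1)^{t-1}y(t)>0$ for $1\le t\le r$. Then $\rho(y(t))=d_ty(t)$, and the trajectory solves \eqref{eq:weak}. The final value of $x_S$ is assigned directly. \qed

\begin{corollary}\label{cor:wendel}
Let $M$ have independent standard Gaussian entries, and fix a set $S$ of $m$ nodes, $1\le m<n$. Almost surely, the network $(I+\varepsilon M,b,\rho)$ is either controllable from $S$ for all sufficiently small $\varepsilon>0$ and all $b$, or uncontrollable for all of them. The first event has probability
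\[
2^{-(n-m-1)}\sum_{j=0}^{m-1}\binom{n-m-1}{j}.
\]
As $n\to\infty$ and $m/n\to c$, this tends to $0$ if $c<1/3$ and to $1$ if $c>1/3$.
\end{corollary}
(Proof) Almost surely, Kalman's condition holds and any $m$ or fewer rows of $B$ are independent. If the hypothesis of Theorem~\ref{thm:weak}(i) fails, Stiemke's theorem of the alternative gives $v$ with $Bv\ge0$ and $Bv\ne0$. Fewer than $m$ rows vanish at $v$, and they are independent. So a small change of $v$ gives $Bv>0$, and case (ii) applies.

The first event therefore occurs exactly when the $n-m$ rows of $B$ lie in an open half-space of $\R^m$ whose boundary contains the origin. By Wendel's theorem \cite{wendel}, for $r$ independent Gaussian vectors this has probability $2^{-(r-1)}\sum_{j<m}\binom{r-1}{j}$. The limits follow from the law of large numbers. \qed

\medskip
The corresponding linear network is almost surely controllable from one node. The next result shows that $\lceil n/2\rceil$ nodes can be necessary even when they are chosen with full knowledge of the weights.

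\begin{proposition}
For every $n\ge3$, there is a nonempty open set of matrices $A\in\R^{n\times n}$ such that, for every $b$, the minimum number of control nodes of $(A,b,\rho)$ is exactly $\lceil n/2\rceil$.
\end{proposition}
(Proof) Let $M_{ij}=(-1)^i/(i-j)$ for $i\ne j$, and $M_{ii}=0$. Take any $S$ with $|S|=\lceil n/2\rceil-1$, and put $U=V\setminus S$. Since $|S|<|U|$, there is a partial fraction expansion
\[
\frac{\prod_{j\in S}(s-j)}{\prod_{i\in U}(s-i)}=\sum_{i\in U}\frac{c_i}{s-i},\qquad
c_i=\frac{\prod_{j\in S}(i-j)}{\prod_{j\in U\setminus\{i\}}(i-j)}.
\]
The sign of $c_i$ is $(-1)^{n-i}$. Evaluating at $s=j\in S$ shows that $\ell_i=|c_i|>0$ satisfies $(M_{U,S})^\top\ell=0$. Thus, for small $\varepsilon$, the matrix $A=I+\varepsilon M$ satisfies \eqref{eq:open} for every such $S$ and its vector $\ell$.

Each $A_{U,S}$ is a Cauchy matrix with rescaled rows, so it has full column rank. By projecting $\ell$ as in Lemma~\ref{lem:barrier}, we see that \eqref{eq:open} remains solvable for every such $S$ on a neighborhood of $A$. On that neighborhood, at least $\lceil n/2\rceil$ control nodes are needed. For its regular matrices, that many suffice by Theorem~\ref{thm:main} and Remark~\ref{rem:complete}. \qed

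\section{Extension to Networks with Other Activation Functions}
The property of Leaky-ReLU that matters is that its slopes at $+\infty$ and $-\infty$ differ.

\begin{theorem}\label{thm:ext}
Let all nodes have the same continuous, strictly increasing activation function $\phi$. Assume that the limits $p_\pm=\lim_{s\to\pm\infty}\phi(s)/s$ exist in $(0,\infty)$. Then the network is controllable from $S$ for almost all $(A,b)\in\cA(G)\times\R^n$ if and only if
\begin{itemize}
\item[(i)] (M) holds and $S$ meets every trap, in the case $p_+\ne p_-$;
\item[(ii)] Lin's conditions hold, in the case $p_+=p_-$.
\end{itemize}
In case (i), Theorems~\ref{thm:half} and~\ref{thm:hard} also hold with $\phi$ in place of $\rho$.
\end{theorem}
(Proof) The function $\phi$ is bijective, so (M) is necessary as before.

(i) Sufficiency follows from Theorem~\ref{thm:main}(c). For the remaining claims it is enough to extend Lemma~\ref{lem:barrier}. Replacing $x$, $b$ and $\phi(s)$ by $-x$, $-b$ and $-\phi(-s)$ if necessary, assume that $p_-<p_+$. Take $\alpha=p_-/p_+$ and $\psi=\rho^{-1}\circ\phi$. Then $\psi(s)/s\to p_+$ as $|s|\to\infty$. In the notation of that lemma, $y(t+1)=\psi(\mu z(t)+b_U)$. Hence
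\[
\|y(t+1)-p_+\mu z(t)\|\le\tfrac12p_+\mu\eta\|z(t)\|+C
\]
for a constant $C$ that does not depend on the trajectory. By \eqref{eq:barrier}, $g(y(t+1))\ge p_+\mu\,g(y(t))-2C$. We choose the representation of $A$ with $p_+\mu\ne1$ and conclude as before.

(ii) A node that is not reachable from $S$ is unaffected by the inputs, so Lin's conditions are necessary. For the converse we use a classical fixed-point argument (cf.\ \cite{lukes}). For almost all $A$, the linear network with matrix $p_+A$ is controllable in $n$ steps. Write $\phi(Ax+b)=p_+Ax+h(x)$, where $h$ is continuous and $\|h(x)\|=o(\|x\|)$ as $\|x\|\to\infty$.

Fix $x(0)$ and $x^*$. Given $\xi=(\xi(0),\ldots,\xi(n-1))$, add the term $h(\xi(t))$ to the non-control nodes of this linear network at each time $t$. Steer $x(0)$ to $x^*$ in $n$ steps, using a fixed right inverse of the controllability matrix. The resulting sequence $\Phi(\xi)=(x(0),\ldots,x(n-1))$ is an affine function of the vectors $h(\xi(t))$. So $\Phi$ is continuous and maps a sufficiently large ball into itself. By Brouwer's theorem it has a fixed point, which is a controlled trajectory of the nonlinear network that reaches $x^*$ at time $n$. \qed

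\section{Conclusions}
A node set controls a Leaky-ReLU network for almost all real weights exactly when it satisfies the matching condition and meets every trap. The criterion does not depend on $\alpha\in(0,1)$, so it does not approach Lin's criterion as $\alpha\to1$. On Erd\H{o}s--R\'enyi graphs of growing mean degree, a set that works for almost all weights must contain about half of the nodes, for positive as well as real weights. The duality between observability and controllability holds exactly between the classes of injective and surjective activation functions, but fails for Leaky-ReLU alone.

Two problems remain open. The first is an exact graph criterion for positive weights and a fixed slope. The second is the number of control nodes needed for typical random weights outside the weak-coupling limit.

\end{document}
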